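\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{properties}[theorem]{Properties}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Limits to the Worst-Case Accuracy of 3DVAR for the\\
Partially Observed Lorenz '63 Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Law, Shukla and Stuart proved that variance inflation makes the 3DVAR
filter accurate for the Lorenz '63 model when only the first component is
observed. For continuous time data, with noise level $\epsilon$ and
Rayleigh number $r$, their mean square error bound holds uniformly over the
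global attractor and is at best of order $r^4\epsilon^2$. We determine how
far this uniform bound can be lowered, for $r\ge2$ and $\epsilon\le1$, up to
constants depending on the other two Lorenz parameters. The optimal order
over all filters is $r^{3/2}\epsilon^2$. Over 3DVAR filters which, given
perfect data, are not linearly unstable at the saddle equilibrium, the
optimal order is $r^2\epsilon^2$ if the model covariance is diagonal and
$r^{3/2}\epsilon^2+r^2\epsilon^4$ if it is arbitrary. Thus inflation alone
loses a factor $r^{1/2}$, and cross-covariances recover all of it precisely
when $\epsilon=\mathcal O(r^{-1/4})$. We also find the optimal order over
all filters for discrete time data, when the observation interval is at
most a small multiple of $r^{-1/2}$.
\end{abstract}

\section{Introduction}

The filters used in geophysical data assimilation trade statistical
optimality for low cost. The 3DVAR method \cite{Lorenc} goes furthest in
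this direction: it corrects the model forecast through a gain which is
computed once, from a prescribed model covariance. The user can tune the
overall size of this covariance, which is variance inflation, and the
correlations that it assigns between observed and unobserved variables.
Numerical comparisons with other filters are available \cite{LS}. It is
natural to ask for a theory of how much accuracy each kind of tuning can
deliver, and of how much is lost by freezing the gain.

The existing theory consists mainly of upper bounds. Building on the
synchronization results of \cite{HOT}, accuracy of 3DVAR was proved for the
Navier--Stokes equation in \cite{Brett,Blomker}, for the Lorenz '63 model
by Law, Shukla and Stuart \cite{LSS}, and for the Lorenz '96 model in
\cite{L96}. Bounds for the optimal filter are obtained from modifications
of 3DVAR in \cite{SAS}, and almost sure bounds with unbounded noise are
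given in \cite{OBK}. The smallest gain which guarantees noise-free
synchronization for a class of Lipschitz systems is studied in
\cite{Carlson}. The closest lower bounds are those of Paulin, Jasra, Crisan
and Beskos \cite{PJCB}. They show that the spread of the filtering
distribution remains of the order of the noise, under hypotheses which they
verify rigorously for the geometric Lorenz model. We know of no earlier
result which identifies the dependence of the optimal error on the strength
of the forcing, or which separates 3DVAR from the best filter, for the
Lorenz equations.

We address these questions in the setting of \cite{LSS}, where the first
component is observed with noise of size $\epsilon$. Their Theorem 4.1
concerns continuous time data and the covariance $\eta^{-1}\epsilon^2I$. It
bounds the asymptotic mean square error, uniformly over the global
attractor, by
\begin{equation}\label{eq:LSS}
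\frac{\epsilon^2}{2\eta^2(1-\eta K/4)},\qquad
K=\frac{b^2(r+\alpha)^2}{4(b-1)},\qquad \eta K<4,
\end{equation}
where $(\alpha,b,r)$ are the Lorenz parameters. The minimum over $\eta$ is
$27K^2\epsilon^2/128$, which has order $r^4\epsilon^2$ in the Rayleigh
number $r$. For comparison, ignoring the data gives an error of order at
most $r^2$.

Call a 3DVAR filter \emph{admissible} if it is not linearly unstable when
it is given perfect data from the saddle equilibrium on the $u_z$-axis.
Every filter covered by \eqref{eq:LSS} is admissible. Fix $\alpha,b>1$. For
continuous time data, $r\ge2$ and $0<\epsilon\le1$, we prove matching upper
and lower bounds for the smallest worst-case error in each of three
classes:
\begin{center}
\begin{tabular}{lll}
\hline
Class of filters & Optimal order & Theorems\\
\hline
admissible 3DVAR, diagonal covariance & $r^2\epsilon^2$
 & \ref{t:low3}, \ref{t:diag}\\
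admissible 3DVAR, arbitrary covariance
 & $r^{3/2}\epsilon^2+r^2\epsilon^4$ & \ref{t:low3}, \ref{t:full}\\
all filters & $r^{3/2}\epsilon^2$ & \ref{t:low}, \ref{t:opt}\\
\hline
\end{tabular}
\end{center}
The covariance may depend on both $r$ and $\epsilon$. The best admissible
3DVAR filter is therefore suboptimal by a factor of order
$1+r^{1/2}\epsilon^2$, which is unbounded in $r$ at every fixed noise level
in $(0,1]$. The term $r^2\epsilon^4$ reflects a bias which the quadratic
nonlinearity creates from the noise. Such biases are the classical
motivation for second order filters \cite{Jaz}. Here exact moment
identities show that no admissible gain avoids an error of this size. The
last row is attained by a filter whose gain is fixed in nonlinearly
transformed variables.

Section \ref{sec:setup} defines the error criterion and rescales the model.
In section \ref{sec:gen} we find the optimal order over all filters, both
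for continuous time data and for sufficiently frequent discrete time data.
Sections \ref{sec:low} and \ref{sec:up} contain the lower and upper bounds
for 3DVAR. Section \ref{sec:conc} discusses the scope of the results.

\section{Set-Up}\label{sec:setup}

Subsection \ref{ss:prob} states the filtering problem, subsection
\ref{ss:model} collects the facts that we need about the model, and
subsection \ref{ss:3dvar} derives the error equation for 3DVAR. Throughout,
$\alpha,b>1$ are fixed and $r\ge2$. The letters $c,C$ denote positive
constants which depend only on $\alpha$ and $b$ and may change from line to
line.

\subsection{Filtering Problem}\label{ss:prob}

In the coordinates of \cite{LSS} the Lorenz equations
$\dd u/\dd t=\mathcal F(u)$ have vector field
\[
\mathcal F(u)=\bigl(\alpha(u_y-u_x),\ -\alpha u_x-u_y-u_xu_z,\
u_xu_y-bu_z-b(r+\alpha)\bigr).
\]
They have a compact global attractor $\cA$, which is the union of all
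bounded complete trajectories. It contains the saddle
$v^0=(0,0,-(r+\alpha))$. A \emph{signal} is a solution $v$ with
$v(0)\in\cA$. Continuous and discrete time data are given respectively by
\[
\dd z=v_x\,\dd t+\epsilon\,\dd w,\quad z(0)=0,
\qquad\text{and}\qquad y_k=v_x(kh)+\epsilon\xi_k,\quad k\ge1,
\]
where $w$ is a standard Brownian motion and the $\xi_k$ are independent
$N(0,1)$ variables. A \emph{filter} is any family of estimates $m(t)$, each
a measurable function of the data up to time $t$. It may depend on all of
the parameters. Its worst-case error is
\[
\cR(m)=\limsup_{t\to\infty}\ \sup_{v(0)\in\cA}\E|m(t)-v(t)|^2,
\]
with $t$ restricted to multiples of $h$ for discrete time data. Theorem 4.1
of \cite{LSS} bounds this quantity by \eqref{eq:LSS}.

\subsection{Forward Model: Rescaled Lorenz '63}\label{ss:model}

We use the classical large Rayleigh number scaling \cite{Robbins,Sparrow}.
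Put
\[
\omega=(\alpha r)^{1/2},\quad \mu=\omega^{-1}<1,\quad \tau=\omega t,\quad
X=\frac{v_x}{\omega},\quad Y=\frac{v_y}{r},\quad Z=-\frac{v_z+\alpha}{r}.
\]
Note that $\mu^2\alpha=1/r$. With a prime for $\dd/\dd\tau$,
\begin{equation}\label{eq:XYZ}
X'=Y-\mu\alpha X,\qquad Y'=XZ-\mu Y,\qquad Z'=-XY-\mu b(Z-1),
\end{equation}
and $v^0$ becomes $(0,0,1)$. The quantity $A=Z+X^2/2$ satisfies
\begin{equation}\label{eq:A}
A'=-\mu b(A-1)-\mu(\alpha-b/2)X^2
=-2\mu\alpha A+\mu\bigl((2\alpha-b)Z+b\bigr).
\end{equation}
Bounds of the following kind are well known; see for example \cite{LBK}.

\begin{properties}\label{p:bounds}\mbox{}
\begin{enumerate}
\item If $(Y,Z)$ solves the last two equations in \eqref{eq:XYZ}, with $X$
any continuous function, then
$(Y^2+Z^2)(\tau)\le b^2+e^{-\mu\tau}(Y^2+Z^2)(0)$ for $\tau\ge0$.
\item On $\cA$ we have $Y^2+Z^2\le b^2$ and $|X|,|Y|,|Z|,|A|\le B$, where
$B$ depends only on $\alpha$ and $b$.
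\end{enumerate}
\end{properties}

Indeed $(Y^2+Z^2)'\le-\mu(Y^2+Z^2)+\mu b^2$. This gives the first property,
and the bound $b^2$ on bounded complete trajectories. The second form of
\eqref{eq:A} then bounds $A$, and hence $X$.

We write $(\hat X,\hat Y,\hat Z)$ for a filter in the same coordinates, and
$\delta=(p,q,s)=(\hat X-X,\hat Y-Y,\hat Z-Z)$ for its error. Then
\begin{equation}\label{eq:norm}
|m-v|^2=r^2\bigl(\alpha^2\mu^2p^2+q^2+s^2\bigr).
\end{equation}
With the standard Brownian motion $W(\tau)=\omega^{1/2}w(\tau/\omega)$ and
with $\Delta=\omega h$, the two kinds of data become
\begin{align}
\dd z&=X\,\dd\tau+\sigma\,\dd W, &\sigma^2&=\mu\epsilon^2,\label{eq:dc}\\
y_k/\omega&=X(k\Delta)+\sigma\Delta^{-1/2}\xi_k,
&\sigma^2&=\mu h\epsilon^2.\label{eq:dd}
\end{align}
For a nonnegative process $f$ we define
$\Lambda(f)=\limsup_{\tau\to\infty}\sup_{v(0)\in\cA}\E f(\tau)$.

\subsection{3DVAR: General Model Covariance}\label{ss:3dvar}

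Let $H=(1,0,0)$ and let $\mathcal C$ be a positive definite model
covariance. The continuous time 3DVAR filter of \cite{LSS} is
\begin{equation}\label{eq:3dvar}
\dd m=\mathcal F(m)\,\dd t+G(\dd z-m_x\,\dd t),\qquad
G=\epsilon^{-2}\mathcal CH^*,
\end{equation}
started from an arbitrary deterministic $m(0)$. The gains which arise are
exactly the vectors $G=(G_x,G_y,G_z)$ with $G_x>0$. A diagonal covariance
gives $G_y=G_z=0$. Because the nonlinearity conserves energy,
\eqref{eq:3dvar} has a global solution whose moments are bounded on bounded
time intervals, uniformly in the signal \cite{Mao}. The stochastic
integrals below are therefore martingales.

We call $G$ \emph{admissible} if $G_x>0$ and
\begin{equation}\label{eq:adm}
G_x+\alpha G_y\ge\alpha(r-1).
\end{equation}
To interpret this, give the filter noise-free data from $v\equiv v^0$ and
linearize at $m=v^0$. One eigenvalue is $-b$. The other two have negative
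sum and product $G_x+\alpha G_y-\alpha(r-1)$. So \eqref{eq:adm} fails
exactly when there is an unstable eigenvalue. Testing a coupling on this
equilibrium is familiar from the synchronization literature \cite{BR}. The
gains in \eqref{eq:LSS} are admissible, since $G_x=\eta^{-1}>K/4\ge\alpha r$.

Put $(g_1,g_2,g_3)=(G_x/\omega,\,G_y/r,\,-G_z/r)$ and
$\kappa=g_1+\mu\alpha$. Then \eqref{eq:adm} reads $\kappa\mu+g_2\ge1$, and
the error satisfies
\begin{equation}\label{eq:err}
\begin{aligned}
\dd p&=(q-\kappa p)\,\dd\tau+g_1\sigma\,\dd W,\\
\dd q&=\bigl(Xs+(Z-g_2+s)p-\mu q\bigr)\dd\tau+g_2\sigma\,\dd W,\\
\dd s&=\bigl(-Xq-(Y+g_3+q)p-\mu bs\bigr)\dd\tau+g_3\sigma\,\dd W.
\end{aligned}
\end{equation}
We write $\cL$ for the generator of the joint system \eqref{eq:XYZ},
\eqref{eq:err}.

\section{Analysis of General Filters}\label{sec:gen}

Here we establish the benchmark against which 3DVAR will be measured. To
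treat both kinds of data together, set
\[
\cR_*=\min\{r^{3/2}\epsilon^2,r^2\}\ \text{ in continuous time},\qquad
\cR_*=\min\{hr^{3/2}\epsilon^2,r^2\}\ \text{ in discrete time}.
\]
By \eqref{eq:dc} and \eqref{eq:dd}, $\cR_*$ is comparable to
$r^2\min\{\sigma^2,1\}$ in both cases.

\subsection{Lower Bound}

When a signal is leaving the saddle, the data cannot reveal at once which
way it is going. We quantify this by Le Cam's two-point method \cite{Tsy}.

\begin{theorem}\label{t:low}
Let $r\ge2$ and $\epsilon>0$. For discrete time data assume that
$h\le(\alpha r)^{-1/2}$. Then every filter satisfies $\cR(m)\ge c\,\cR_*$.
\end{theorem}

\begin{proof}
Fix a time $\tau_1>0$, a multiple of $\Delta$ in the discrete case. Take
$\lambda_0,x_0$ from Lemma \ref{l:unst} and put
$\bar x=\min\{x_0,\lambda_0^{1/2}\sigma/2\}$. A time shift of the
trajectory in that lemma gives a signal with
\[
X(\tau_1)=\bar x,\qquad Y(\tau_1)\ge\lambda_0\bar x,\qquad
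0<X(\tau)\le\bar xe^{-\lambda_0(\tau_1-\tau)}\quad(\tau\le\tau_1).
\]
By symmetry $(-X,-Y,Z)$ is also a signal. Let $\mathbb P_\pm$ be the laws
of the data up to $\tau_1$ under these two signals. Their relative entropy
is $2\sigma^{-2}\int_0^{\tau_1}X^2\,\dd\tau$ in continuous time, and
$2\sigma^{-2}\Delta\sum_{k\Delta\le\tau_1}X(k\Delta)^2$ in discrete time.
For $\Delta\le1$ we have $1-e^{-2\lambda_0\Delta}\ge\lambda_0\Delta$, so
both expressions are at most $2\bar x^2/(\lambda_0\sigma^2)\le1/2$. By
Pinsker's inequality, $\int\min(\dd\mathbb P_+,\dd\mathbb P_-)\ge1/2$. Since
$(\hat Y-Y)^2+(\hat Y+Y)^2\ge2Y^2$, at time $\tau_1$ we obtain
\[
\E_+(\hat Y-Y)^2+\E_-(\hat Y+Y)^2\ge\lambda_0^2\bar x^2
\ge c\min\{\sigma^2,1\}.
\]
As $\tau_1$ was arbitrary, the result follows from \eqref{eq:norm}.
\end{proof}

It remains to supply the trajectory.

\begin{lemma}\label{l:unst}
Let $\lambda_0=1/(8(\alpha+1))$ and $x_0=1/(2\sqrt{\alpha+1})$. There is a
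complete trajectory in $\cA$ with $X(0)=x_0$, and with $X>0$ and
$Y\ge X'\ge\lambda_0X$ on $(-\infty,0]$.
\end{lemma}

\begin{proof}
The unstable eigenvalue $\lambda$ of \eqref{eq:XYZ} at $(0,0,1)$ solves
$\lambda^2+\mu(\alpha+1)\lambda=1-1/r$ and has eigenvector
$(1,\lambda+\mu\alpha,0)$. Since $\lambda_0^2+(\alpha+1)\lambda_0<1/4$, we
have $\lambda>\lambda_0$. Take the branch of the unstable manifold on which
$X>0$ near $\tau=-\infty$. It lies in $\cA$. The ratio $\ell=X'/X$ tends to
$\lambda$ as $\tau\to-\infty$ and satisfies
\[
\ell'=Z-1/r-\ell^2-\mu(\alpha+1)\ell.
\]
As long as $0<X\le x_0$ has held throughout the past, \eqref{eq:A} gives
$|A-1|\le|\alpha/b-1/2|x_0^2$, and hence $Z\ge1-(\alpha+1)x_0^2=3/4$. During
this period $\ell'>0$ whenever $\ell=\lambda_0$. Thus $\ell$ stays above
$\lambda_0$ and $X$ increases until it reaches $x_0$. We take that time as
the origin. Finally $Y=X'+\mu\alpha X\ge X'$.
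\end{proof}

\subsection{Accuracy Theorem}

Equation \eqref{eq:A} shows that $A$ is a stably filtered function of $X$
alone. We therefore work in the variables $(X,Y,A)$ and leave $A$
uncorrected. This resembles the use of a nonlinear balance relation in
operational covariance modelling \cite{Fisher}. To $(X,Y)$ we apply a
standard high-gain observer \cite{GHO}. Let
$\chi=\max\{-B,\min\{\hat X,B\}\}$ and $g\ge1$. From any deterministic
initial value, solve
\begin{equation}\label{eq:bal}
\begin{aligned}
\dd\hat X&=(\hat Y-\mu\alpha\hat X)\,\dd\tau+2g(\dd z-\hat X\,\dd\tau),\\
\dd\hat Y&=(\chi\hat A-\chi^3/2-\mu\hat Y)\,\dd\tau
 +g^2(\dd z-\hat X\,\dd\tau),\\
\dd\hat A&=-\mu\bigl(b(\hat A-1)+(\alpha-b/2)\chi^2\bigr)\dd\tau,
\end{aligned}
\end{equation}
and set $\hat Z=\hat A-\chi^2/2$. The drift is locally Lipschitz with
linear growth, so the solution is global and has finite moments. For
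discrete time data we omit the terms containing $\dd z-\hat X\,\dd\tau$, and
instead add $\Delta(2g,g^2)(y_k/\omega-\hat X)$ to $(\hat X,\hat Y)$ at each
time $k\Delta$.

\begin{theorem}\label{t:opt}
There are $g$ and $h_0>0$, depending only on $\alpha$ and $b$, with the
following property. Let $r\ge2$ and $\epsilon>0$, and for discrete time data
assume that $h\le h_0r^{-1/2}$. Then the filter \eqref{eq:bal} has
$\cR(m)\le Cr^2\sigma^2$. Consequently, with the infimum taken over all
filters,
\[
c\,\cR_*\le\inf_m\cR(m)\le C\,\cR_*.
\]
\end{theorem}

\begin{proof}
Until $g$ is fixed, all constants are independent of $g$. Put $a=\hat A-A$
and $\zeta=(p,q/g)^T$. Since $\chi$ is bounded, $a$ is bounded uniformly in
time, in the noise and in the signal. Since $|\chi-X|\le|p|$, we have
$(a^2)'\le-\mu a^2+C\mu p^2$. Therefore
\begin{equation}\label{eq:ap}
\Lambda(a^2)<\infty,\qquad\Lambda(a^2)\le C\Lambda(p^2).
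\end{equation}

In continuous time
\[
\dd\zeta=(gM_0\zeta+\varphi)\,\dd\tau+g\sigma\mathbf k\,\dd W,\qquad
M_0=\begin{pmatrix}-2&1\\-1&0\end{pmatrix},\quad
\mathbf k=\begin{pmatrix}2\\1\end{pmatrix},
\]
where $\varphi_1=-\mu\alpha p$ and
$g\varphi_2=\chi a+(\chi-X)A-(\chi^3-X^3)/2-\mu q$. Thus
$|\varphi|\le C(|\zeta|+|a|)$. Both eigenvalues of $M_0$ equal $-1$, so there
is a positive definite $Q_0$ with $Q_0M_0+M_0^TQ_0=-I$. Write
$\|\zeta\|^2=\zeta^TQ_0\zeta$. By It\^o's formula,
\begin{equation}\label{eq:zeta}
\frac{\dd}{\dd\tau}\E\|\zeta\|^2
\le-(g-C)\E|\zeta|^2+C\,\E a^2+Cg^2\sigma^2.
\end{equation}
For large $g$, Gronwall's inequality gives
\begin{equation}\label{eq:gain}
\Lambda(|\zeta|^2)\le Cg^{-1}\Lambda(a^2)+Cg\sigma^2.
\end{equation}
For large $g$, \eqref{eq:ap} and \eqref{eq:gain} imply
$\Lambda(|\zeta|^2)+\Lambda(a^2)\le Cg\sigma^2$.

In discrete time take $h_0=g^{-2}\alpha^{-1/2}$, so that $\Delta\le g^{-2}$.
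Let $\zeta_k,a_k$ be the values just after the $k$th update. Between updates
$\zeta'=gM_1\zeta+\varphi$, where
$M_1=\bigl(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\bigr)$. Since
$g\Delta\le1$, Gronwall's inequality bounds $|\zeta|+|a|$ on the following
interval by $C(|\zeta_k|+|a_k|)$. Hence
\begin{equation}\label{eq:step}
\zeta(k\Delta+u)=(I+guM_1)\zeta_k+\mathcal O(\Delta)(|\zeta_k|+|a_k|),
\qquad0\le u<\Delta.
\end{equation}
Applying the update, and using $(g\Delta)^2\le\Delta$, we find
\[
\zeta_{k+1}=(I+g\Delta M_0)\zeta_k+\mathcal O(\Delta)(|\zeta_k|+|a_k|)
+g\sigma\Delta^{1/2}\mathbf k\,\xi_{k+1},
\]
where $\xi_{k+1}$ is independent of the first two terms. So
$\Delta^{-1}(\E\|\zeta_{k+1}\|^2-\E\|\zeta_k\|^2)$ is bounded by the right
side of \eqref{eq:zeta} evaluated at $(\zeta_k,a_k)$. It follows that
\eqref{eq:gain} holds with its left side replaced by $\Lambda_d(|\zeta|^2)$,
the same upper limit taken along the updates. By \eqref{eq:ap} and
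\eqref{eq:step},
$\Lambda(a^2)\le C\Lambda_d(|\zeta|^2)+C\Delta^2\Lambda(a^2)$. For large $g$
we again obtain $\Lambda_d(|\zeta|^2)+\Lambda(a^2)\le Cg\sigma^2$.

Now fix $g$. Since $|s|\le|a|+B|p|$, \eqref{eq:norm} gives
$\cR(m)\le Cr^2\sigma^2$. The constant filter $m\equiv v^0$ has
$\cR(m)\le Cr^2$. Together with Theorem \ref{t:low} this proves the last
statement.
\end{proof}

The discrete time bound for 3DVAR in \cite[Theorem 3.2]{LSS} grows like
$\epsilon^2/h$ as $h\to0$. Theorem \ref{t:opt} shows that the optimal
behaviour over all filters is $h\epsilon^2$. From now on the data are
continuous in time, so that $\sigma^2=\mu\epsilon^2$.

\section{Analysis of 3DVAR: Lower Bounds}\label{sec:low}

We test the filter on the signal $v\equiv v^0$, without linearizing the
error equation. Subsection \ref{ss:prelim} derives exact identities for the
time-averaged moments, and subsection \ref{ss:low} deduces the bounds.

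\subsection{Preliminary Calculations}\label{ss:prelim}

Let $\epsilon\le1$ and set $(X,Y,Z)=(0,0,1)$ in \eqref{eq:err}. Define
\[
\gamma=(g_2^2+g_3^2)^{1/2},\qquad\cH=(q+g_3)^2+(s+1-g_2)^2.
\]
The terms containing $p$ cancel in $\cL\cH$, leaving
\begin{equation}\label{eq:H}
\begin{aligned}
\cL\cH&=-2\mu\bigl(q(q+g_3)+bs(s+1-g_2)\bigr)+\gamma^2\sigma^2\\
&\le-\mu\cH+\mu\bigl(g_3^2+b(1-g_2)^2+\gamma^2\bigr).
\end{aligned}
\end{equation}
The quadratic variation of $\cH$ grows at rate at most
$4\gamma^2\sigma^2\cH$. Hence
\begin{equation}\label{eq:Hn}
\cL\cH^n\le-n\mu\cH^n+Cn^2\mu(1+\gamma^2)\cH^{n-1},\qquad n\ge1,
\end{equation}
and all moments of $(q,s)$ are bounded in time. The same is then true of
$p$, which solves a linear equation with damping $\kappa>0$.

By a diagonal argument there are times $T_j\to\infty$ such that
\[
\av{f}=\lim_{j\to\infty}\frac1{T_j}\int_0^{T_j}\E f(\delta(\tau))\,\dd\tau
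\]
exists for every polynomial $f$. These averages obey H\"older's inequality,
and $\av{\cL f}=0$ by It\^o's formula. Put $N=\av{q^2+s^2}$. By
\eqref{eq:norm}, $\cR(m)\ge r^2N$.

The choice $f=\cH$ gives the basic identity
\begin{equation}\label{eq:id}
\av{q^2+bs^2}+g_3\av q+b(1-g_2)\av s=\tfrac12\gamma^2\epsilon^2.
\end{equation}
So the noise which the gain feeds into the unobserved variables must appear
either in their mean square error or in their bias. The choices $f=p$ and
$f=s$ together give the first of the next identities, and $f=p^2$, $pq$,
$p^4$ give the other three:
\begin{align}
\av{pq}&=-\mu b\av s-g_3\av q/\kappa,\label{eq:i1}\\
\kappa\av{p^2}&=\av{pq}+\tfrac12g_1^2\sigma^2,\label{eq:i2}\\
(\kappa+\mu)\av{pq}&=\av{q^2}+(1-g_2)\av{p^2}+\av{p^2s}+g_1g_2\sigma^2,
\label{eq:i3}\\
\kappa\av{p^4}&=\av{p^3q}+\tfrac32g_1^2\sigma^2\av{p^2}.\label{eq:i4}
\end{align}
Since $0<g_1\le\kappa$, H\"older's inequality in \eqref{eq:i4} gives
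$\av{p^4}^{1/2}\le\kappa^{-1}\av{p^4}^{1/4}\av{q^4}^{1/4}
+\frac32\kappa\sigma^2$. By Young's inequality,
$\av{p^4}^{1/2}\le\kappa^{-2}\av{q^4}^{1/2}+3\kappa\sigma^2$. Therefore
\begin{equation}\label{eq:cubic}
|\av{p^2s}|\le N^{1/2}\bigl(\kappa^{-2}\av{q^4}^{1/2}+3\kappa\sigma^2\bigr).
\end{equation}

\subsection{Lower Bound Theorem}\label{ss:low}

\begin{theorem}\label{t:low3}
Let $r\ge2$ and $0<\epsilon\le1$. Let $m$ solve \eqref{eq:3dvar} with any
admissible gain and any $m(0)$. Then
\[
\cR(m)\ge c\,(r^{3/2}\epsilon^2+r^2\epsilon^4).
\]
If in addition $G_y=G_z=0$, then $\cR(m)\ge c\,r^2\epsilon^2$.
\end{theorem}

\begin{proof}
Theorem \ref{t:low} gives $\cR(m)\ge cr^{3/2}\epsilon^2$, which implies both
claims for $r\le20$. For $r\ge20$ it suffices to show that
$N\ge c\epsilon^4$, and that $N\ge c\epsilon^2$ when $\gamma=0$. We may
assume that $N^{1/2}\le1/42$.

Suppose first that $\gamma\ge1/2$. Then $1\le4\gamma^2$ and
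$|g_3|+b|1-g_2|\le8b\gamma^2$. Dividing \eqref{eq:id} by $\gamma^2/2$ gives
$\epsilon^2\le8bN+16bN^{1/2}\le24bN^{1/2}$, as required.

Suppose now that $\gamma<1/2$. Admissibility forces $\kappa\mu>1/2$. Hence
$\kappa>2$, and $\theta=g_1/\kappa=1-\mu\alpha/\kappa$ satisfies
$9/10\le1-2/r\le\theta\le1$. Eliminating $\av{p^2}$ between \eqref{eq:i2}
and \eqref{eq:i3} gives
\[
\Bigl(\kappa+\mu-\frac{1-g_2}{\kappa}\Bigr)\av{pq}
=\av{q^2}+\av{p^2s}
+\kappa\sigma^2\,\theta\Bigl(\frac\theta2+g_2\Bigl(1-\frac\theta2\Bigr)\Bigr).
\]
The coefficient on the left lies in $(0,2\kappa)$. Since $g_2>-1/2$, the
last term is at least
$\kappa\sigma^2\theta(3\theta-2)/4\ge\kappa\sigma^2/7$. Using
\eqref{eq:cubic} and $N^{1/2}\le1/42$, we obtain
\[
\tfrac1{14}\kappa\sigma^2\le2\kappa|\av{pq}|
+\kappa^{-2}\bigl(N\av{q^4}\bigr)^{1/2}.
\]
Divide by $\kappa\mu$ and use \eqref{eq:i1}, $\kappa\mu>1/2$ and
$\kappa^3\mu>1$. The result is
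\begin{equation}\label{eq:key}
\tfrac1{14}\epsilon^2\le2b|\av s|+4|g_3\av q|+\bigl(N\av{q^4}\bigr)^{1/2}.
\end{equation}
By \eqref{eq:Hn} with $n=2$ we have $\av{q^4}\le\av{\cH^2}\le C$. So the
right side of \eqref{eq:key} is at most $CN^{1/2}$, and $N\ge c\epsilon^4$.

Finally let $\gamma=0$. Then \eqref{eq:id} gives $|\av s|\le N$. Also $\cH$
has no martingale part, so \eqref{eq:H} gives
$q^2\le\cH\le b+e^{-\mu\tau}\cH(0)$ on every path. Hence $\av{q^4}\le bN$.
The right side of \eqref{eq:key} is now at most $CN$, and $N\ge c\epsilon^2$.
\end{proof}

\section{Analysis of 3DVAR: Upper Bounds}\label{sec:up}

We now show that both bounds in Theorem \ref{t:low3} are attained, from
every initial condition.

\subsection{Diagonal Covariance}

With a large gain, $p$ consists mostly of rapidly oscillating noise, whose
effect on $(q,s)$ largely cancels. A cross term in the Lyapunov function
captures this cancellation.

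\begin{theorem}\label{t:diag}
There is $k_0\ge1$, depending only on $\alpha$ and $b$, such that for
$r\ge2$, $\epsilon>0$ and any $m(0)$, the filter \eqref{eq:3dvar} with the
admissible gain $G=(\alpha(k_0r-1),0,0)$ satisfies
$\cR(m)\le Cr^2\epsilon^2$.
\end{theorem}

\begin{proof}
Here $g_2=g_3=0$ and $\kappa=k_0/\mu\ge1$. By Properties
\ref{p:bounds}(1), $\hat Y^2+\hat Z^2\le2b^2$ after a deterministic time
which does not depend on the signal. We work after that time. Put
$n^2=q^2+s^2$ and $j=Zq-Ys$, so that $|j|\le bn$. By \eqref{eq:err},
\[
q'=Xs+\hat Zp-\mu q,\qquad s'=-Xq-\hat Yp-\mu bs.
\]
Hence $\frac12(n^2)'\le pj-\mu n^2$ and $|j'|\le C(|p|+n)$. In particular
$qj+pj'\le C_1(p^2+n^2)$, with $C_1$ independent of $k_0$. Let
$L=2\max\{C_1,b^2\}$ and
\[
V=\frac{n^2}2+\frac{pj}\kappa+\frac{Lp^2}{\kappa^2}.
\]
Since $|pj|/\kappa\le n^2/4+b^2p^2/\kappa^2$, the function $V$ is comparable
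to $n^2+p^2/\kappa^2$. The terms $\pm pj$ cancel in $\cL V$, and
\begin{align*}
\cL V&\le-\mu n^2+\frac{qj+pj'}\kappa+\frac{2Lpq}{\kappa^2}
-\frac{2Lp^2}\kappa+L\sigma^2\\
&\le-\mu n^2+\frac{(C_1+2L)n^2-Lp^2}{\kappa}+L\sigma^2.
\end{align*}
With $k_0=2(C_1+2L)$ this gives $\cL V\le-c\mu V+L\mu\epsilon^2$, and so
$\Lambda(V)\le C\epsilon^2$. Since $\mu^2p^2=k_0^2p^2/\kappa^2$, the result
follows from \eqref{eq:norm}.
\end{proof}

\subsection{Non-Diagonal Covariance}

A positive correlation between $u_x$ and $u_y$ allows $G_x$ to be reduced
from order $r$ to order $r^{1/2}$. The difficulty is that $s$ is damped
only at the slow rate $\mu$ while the signal is near the axis $X=Y=0$. An
energy estimate therefore gives only $\Lambda(|\delta|^2)\le C\epsilon^2$.
We improve this by a duality argument, which uses the fact that the noise
does not act directly on $s$.

\begin{theorem}\label{t:full}
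There is $g\ge1$, depending only on $\alpha$ and $b$, such that for
$r\ge2$, $0<\epsilon\le1$ and any $m(0)$, the filter \eqref{eq:3dvar} with
the admissible gain $G=(g\sqrt{\alpha r},\,gr,\,0)$ satisfies
\[
\cR(m)\le C\,(r^{3/2}\epsilon^2+r^2\epsilon^4).
\]
\end{theorem}

For this gain $g_1=g_2=g$ and $g_3=0$. Equation \eqref{eq:err} is the case
$\iota=1$ of
\begin{equation}\label{eq:iota}
\dd\delta=\left(M\delta+\iota\begin{pmatrix}0\\ps\\-pq\end{pmatrix}\right)
\dd\tau+g\sigma\begin{pmatrix}1\\1\\0\end{pmatrix}\dd W,\qquad
M=\begin{pmatrix}-g-\mu\alpha&1&0\\Z-g&-\mu&X\\-Y&-X&-\mu b\end{pmatrix}.
\end{equation}
The case $\iota=0$ is its linearization. A dot will denote the derivative
along \eqref{eq:XYZ} and the drift of \eqref{eq:iota}. We also put
\[
S=\tfrac12(gp^2+q^2+s^2),\qquad\rho=(X^2+Y^2)^{1/2},\qquad
d=(q^2+\rho^2s^2)^{1/2}.
\]

\begin{proof}[Proof of Theorem \ref{t:full}]
Fix $g$ so that Lemmas \ref{l:V} and \ref{l:U} hold, and let $V$ and $U$ be
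the functions given there. Constants may now depend on $g$.

\emph{Step 1: a priori bounds.} Write
$\dd U=\cL U\,\dd\tau+\Sigma\,\dd W$. The function $U$ is a quartic
polynomial in $\delta$ with bounded coefficients and no terms of degree
less than two, and it is comparable to $S+S^2$. Hence
$\cL U\le\dot U+C\mu\epsilon^2(1+S)$ and
$\Sigma^2\le C\mu\epsilon^2(U+U^{3/2})$. We use Young's inequality to absorb
$C\mu\epsilon^2S$ into the term $-2\mu S^2/g$ of Lemma \ref{l:U}. This gives
\begin{equation}\label{eq:LU}
\cL U\le-c(p^2+q^2)-\beta U+C\mu\epsilon^2,
\end{equation}
where $\beta=c_0\mu$ for a constant $c_0\in(0,1/2]$. Since $\epsilon\le1$,
\[
\cL U^2\le-2\beta U^2+C\mu\epsilon^2(U+U^{3/2})\le-\beta U^2+C\mu\epsilon^4.
\]
Thus $\Lambda(U^2)\le C\epsilon^4$, and so $\Lambda(s^4)\le C\epsilon^4$ and
$\Lambda(\Sigma^2)\le C\mu\epsilon^4$. Define
\[
D(\tau)=\int_0^\tau e^{-\beta(\tau-u)}(p^2+q^2)(u)\,\dd u.
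\]
Applying It\^o's formula to $e^{\beta\tau}U$, and using \eqref{eq:LU} and
$U\ge0$, we get
\[
0\le cD(\tau)\le e^{-\beta\tau}U(0)+C\epsilon^2
+\int_0^\tau e^{-\beta(\tau-u)}\Sigma\,\dd W.
\]
The It\^o isometry now gives $\Lambda(D^2)\le C\epsilon^4$.

\emph{Step 2: the adjoint equation.} Fix $\tau$. Let $\psi$ solve the
deterministic equation $\psi'=-M^T\psi$ on $[0,\tau]$, with $\psi(\tau)$ a
coordinate vector. Write $V=\delta^TQ\delta$. The symmetric matrix $Q$
depends on time through the signal, and $cI\le Q\le CI$. Put
$\zeta=Q^{-1}\psi$ and $\Theta=\psi^TQ^{-1}\psi=\zeta^TQ\zeta$. By Lemma
\ref{l:V} with $\iota=0$,
\[
\Theta'=-\zeta^T(Q'+QM+M^TQ)\zeta
\ge\mu\Theta+c(\zeta_1^2+\zeta_2^2+\rho^2\zeta_3^2).
\]
Since $Q_{13}=0$ and $|Q_{23}|\le C\rho$, the last bracket is at least
$c(\psi_1^2+\psi_2^2)$. Recall that $2\beta\le\mu$. Multiplying by
$e^{2\beta(\tau-u)}$ and integrating, we obtain
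\begin{equation}\label{eq:psi}
|\psi(u)|\le Ce^{-\beta(\tau-u)},\qquad
\int_0^\tau e^{2\beta(\tau-u)}(\psi_1^2+\psi_2^2)\,\dd u\le C.
\end{equation}
The important point is that the second bound contains no factor $\mu^{-1}$.

\emph{Step 3: conclusion.} By \eqref{eq:iota} with $\iota=1$,
\[
\psi(\tau)^T\delta(\tau)=\psi(0)^T\delta(0)
+g\sigma\int_0^\tau(\psi_1+\psi_2)\,\dd W
-\int_0^\tau\psi_3pq\,\dd u+\int_0^\tau\psi_2ps\,\dd u.
\]
We estimate the four terms using \eqref{eq:psi}. The first tends to zero as
$\tau\to\infty$, uniformly in the signal. The second has mean square at
most $C\sigma^2$. The third is at most $CD(\tau)$ in modulus. By the
Cauchy--Schwarz inequality, the square of the fourth is at most
$D(\tau)\tilde D(\tau)$, where
$\tilde D(\tau)=\int_0^\tau e^{\beta(\tau-u)}\psi_2^2s^2\,\dd u$.
Minkowski's inequality and \eqref{eq:psi} give
\[
\bigl(\E\tilde D(\tau)^2\bigr)^{1/2}
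\le C\sup_{0\le u\le\tau}e^{-\beta(\tau-u)}\bigl(\E s(u)^4\bigr)^{1/2}.
\]
By Step 1, $\Lambda(\tilde D^2)\le C\epsilon^4$, and hence
$\Lambda(D\tilde D)\le C\epsilon^4$. Summing over the three coordinate
vectors gives $\Lambda(|\delta|^2)\le C(\mu\epsilon^2+\epsilon^4)$. The
theorem follows from \eqref{eq:norm}.
\end{proof}

Two Lyapunov functions remain to be constructed. The first uses cross terms
to pass dissipation from $p$ to $q$ and then to $s$, as in the theory of
hypocoercivity \cite{Villani}. In both lemmas, constants are independent of
$g$ unless stated otherwise.

\begin{lemma}\label{l:V}
There are $L,\vartheta>0$, depending only on $\alpha$ and $b$, such that for
all sufficiently large $g$, uniformly in $r\ge2$ and in the signal, the
function
\[
V=S+\vartheta J,\qquad J=-(B+1)Xqs-XYs^2-Lpq,
\]
satisfies $S/2\le V\le3S/2$ and, for $\iota\in\{0,1\}$,
\[
\dot V\le-\tfrac14g^2p^2-cd^2-\tfrac32\mu S+\tfrac12\iota Sp^2.
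\]
\end{lemma}

\begin{proof}
The cubic terms cancel in $\dot S$, and
\begin{equation}\label{eq:S}
\dot S=-g^2p^2+p(Zq-Ys)-\mu(\alpha gp^2+q^2+bs^2)
\le-g^2p^2+C|p|d-2\mu S.
\end{equation}
Write $\dot q=Xs+f_2-\mu q$ and $\dot s=-Xq+f_3-\mu bs$, where
$f_2=(Z-g+\iota s)p$ and $f_3=-(Y+\iota q)p$. Put
$\Omega=(g^2+\iota S)p^2+\mu S$, so that $f_2^2+f_3^2\le C\Omega$. Up to
terms bounded by $C\mu S$,
\begin{align*}
(-Xqs)^{\displaystyle\cdot}&=-X^2s^2-Yqs-Xsf_2+X^2q^2-Xqf_3,\\
(-XYs^2)^{\displaystyle\cdot}&=-(Y^2+X^2Z)s^2+2X^2Yqs-2XYsf_3,\\
(-pq)^{\displaystyle\cdot}&=-q^2+gpq-Xps-pf_2.
\end{align*}
Because $B+1+Z\ge1$, the sum of $B+1$ times the first derivative and the
second is at most
\[
-\rho^2s^2+C\rho|s|(|q|+|f_2|+|f_3|)+C(q^2+f_3^2+\mu S)
\le-\tfrac12\rho^2s^2+C_1(q^2+\Omega).
\]
Take $L=2C_1+1$. Then $L$ times the third derivative is at most
$-\frac L2q^2+\frac14\rho^2s^2+C\Omega$. So there is a constant $C_2$ with
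\[
\dot J\le-\tfrac14d^2+C_2\Omega,\qquad|J|\le C_2S.
\]
Take $\vartheta=1/(2C_2)$. Then $S/2\le V\le3S/2$, and by \eqref{eq:S}
\[
\dot V\le-\tfrac12g^2p^2+C|p|d-\tfrac14\vartheta d^2
-\tfrac32\mu S+\tfrac12\iota Sp^2.
\]
For large $g$ we have $C|p|d\le\frac14g^2p^2+\frac18\vartheta d^2$, which
completes the proof.
\end{proof}

The term $\frac12Sp^2$ is not controlled when the error is large. A quartic
correction removes it.

\begin{lemma}\label{l:U}
Let $\iota=1$, $\Phi=S+Yq+Zs$ and $U=V+\Phi^2/g$. For all sufficiently large
$g$, uniformly in $r\ge2$ and in the signal,
\[
\dot U\le-c(p^2+q^2)-\mu S-2\mu S^2/g.
\]
Moreover $U$ is comparable to $S+S^2$, with constants depending on $\alpha$,
$b$ and $g$.
\end{lemma}

\begin{proof}
We have $|\Phi-S|\le CS^{1/2}$. Hence $\Phi^2\le2S^2+CS$ and
$S^2\le2\Phi^2+CS$, which gives the comparability. Next,
\[
\Phi=\tfrac12gp^2+\tfrac12(\hat Y^2+\hat Z^2)-\tfrac12(Y^2+Z^2).
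\]
The drifts of $\hat Y$ and $\hat Z$ are $\hat X\hat Z-\mu\hat Y-gp$ and
$-\hat X\hat Y-\mu b(\hat Z-1)$. Therefore
\[
\dot\Phi=-g^2p^2-gYp-\mu T,\qquad
T=(\alpha gp^2+q^2+bs^2)+\bigl(2Yq+b(2Z-1)s\bigr).
\]
The first bracket in $T$ lies between $2S$ and $CS$. The second is at most
$CS^{1/2}$ in modulus. So $\Phi T\ge2S^2-CS^{3/2}-CS\ge S^2-CS$. By Young's
inequality,
\begin{align*}
-2\Phi(gp^2+Yp)&\le-2gSp^2+CgS^{1/2}p^2+(2S+CS^{1/2})\rho|p|\\
&\le-gSp^2+Cgp^2+3\rho^2S/g.
\end{align*}
Since $\rho^2S\le C(gp^2+d^2)$, these estimates combine to give
\[
(\Phi^2/g)^{\displaystyle\cdot}
\le-gSp^2+Cgp^2+\frac Cg(d^2+\mu S)-\frac{2\mu}gS^2.
\]
Add this to the inequality of Lemma \ref{l:V}. The term $-gSp^2$ dominates
$\frac12Sp^2$. For large $g$ the other positive terms are at most
$\frac18g^2p^2+\frac c2d^2+\frac12\mu S$, with $c$ as in that lemma. Since
$d^2\ge q^2$, the result follows.
\end{proof}

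\section{Conclusions}\label{sec:conc}

For continuous time data, $r\ge2$ and $\epsilon\le1$, the order
$r^4\epsilon^2$ in \cite{LSS} can be lowered to $r^2\epsilon^2$ by retuning
the inflation, and no admissible diagonal covariance does better.
Admissible cross-covariances reach $r^{3/2}\epsilon^2+r^2\epsilon^4$ and no
further. A fixed gain in the variables $(X,Y,A)$ reaches
$r^{3/2}\epsilon^2$, and no filter improves on that order. Setting
$\sigma=0$ in the Lyapunov inequalities of section \ref{sec:up} shows that
both 3DVAR filters constructed there converge exponentially to every signal
when the data are perfect. Synchronization alone therefore does not
determine how well a filter copes with noise.

Like the bounds of \cite{LSS}, these results concern the worst case over
the global attractor. The lower bounds come from signals at or near the
saddle, and in Theorem \ref{t:low} the signal depends on the time at which
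the error is measured. They do not determine the time-averaged error along
a typical trajectory. We have not optimized the constants, so we make no
numerical claim about the size of the gaps at $r=28$. We have also not
studied inadmissible gains, or the optimal order within the class of
discrete time 3DVAR filters.

The identity \eqref{eq:id} rests on the conservation of a quadratic energy
by the nonlinearity. The Lorenz '96 and Navier--Stokes models have such a
conservation law too, and it would be interesting to know whether a
noise-induced bias limits fixed-gain filters for them in the same way.

\end{document}
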